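\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[inline]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\lab}[1]{\langle #1\rangle}
\newcommand{\defn}[1]{\textbf{#1}}

\title{On the Value of Feedback for Generating Regular Languages\\ with and without Prompts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In uniform language generation, a learner is shown strings from an unknown member of a known collection of languages. After a fixed number of examples, it must always output unseen strings of that language. Butoi and Cotterell showed that, for $n$ languages given by automata with $s$ states, a total of $f\le n-2$ membership queries lowers the sufficient number of examples from $2^{O(s^n)}$ to $2^{O(s^{n-f})}$. How much further can it be lowered? We study this question for deterministic learners as $s$ grows, with $n$, $f$ and an alphabet of at least two symbols fixed. First, we show that the worst-case sample complexity is $2^{\Theta(s^k)}$, where $k=\lceil n/(f+1)\rceil$. The lower bound comes from $n$ deterministic automata of which every $k$ have the same finite intersection, of essentially the largest possible size. Next, we let the learner continue prompts that change over time and share the query budget. For non-deterministic automata the sample complexity then rises to $2^{\Theta(s^{n-f})}$, so eliminating one language per query gives the optimal exponent. Finally, we show that this rise depends on ambiguity. For deterministic and unambiguous automata with changing prompts, the exponent is again $k$ when $k$ is a prime power, and it lies between $k$ and the next prime power otherwise.
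\end{abstract}

\section{Introduction}

Language generation in the limit \citep{km} asks a learner to produce new strings of a target language while an adversary enumerates that language. The learner knows a collection that contains the target, but it never has to say which member the target is. In \emph{uniform} generation \citep{lrt}, the learner must be correct after a number of distinct examples that depends only on the collection. Such a number exists for every finite collection, although it can be enormous. For $n$ regular languages over an alphabet $\Sigma$, each recognized by an automaton with $s$ states, \citet{arenas} proved an upper bound of $|\Sigma|^{s^n}$ and a nearly matching lower bound.

\citet{bc} examined how this bound changes under several extensions of the model, taken one at a time. If the learner must continue a prompt, the bound stays the same. If it may ask $f$ membership queries in total, the bound falls to $|\Sigma|^{s^{n-f}}$, because each query can rule out one language. They observe that queries which halve the collection would do far better, but that such queries need not exist. This leaves open whether the exponent of $s$ is close to $n-f$, close to $n/2^f$, or something else.

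The known constructions do not decide the question. In the collection of \citet{arenas}, deleting any one language makes the intersection infinite, so a single query removes all difficulty. The locally threshold testable collection of \citet{bc} withstands $n-2$ queries, but its common part has only $n!$ strings, and it has no parameter $s$ that grows independently of $n$.

We first show that the exponent is exactly $k=\lceil n/(f+1)\rceil$. We then study prompts and feedback together: the prompt may change at every step, and one query budget has to last for the whole run. Prompts leave the exponent unchanged when there is no feedback, but here they raise it all the way to $n-f$ for non-deterministic automata. For deterministic and unambiguous automata, an argument in the style of \citet{fw} shows that the exponent remains $k$ if $k$ is a prime power, and close to $k$ in general (see Table~\ref{tab:bounds}). As an example, take $100$ languages and $24$ queries, where the previous bound has exponent $76$. The true exponent is $4$ without prompts. With changing prompts, it is $76$ for non-deterministic automata and $4$ for deterministic ones.

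We make the following contributions:
\begin{enumerate*}[label=(\roman*)]
\item we give a criterion for lower bounds with prompts and feedback (\S\ref{sec:recipe});
\item we determine the exponent without prompts, by a new query strategy and a construction based on Reed--Solomon codes (\S\ref{sec:plain});
\item we show that, with changing prompts, the exponent $n-f$ is optimal for non-deterministic automata, and that the bound of \citet{bc} for partially-ordered automata is optimal up to a constant factor in its logarithm, over three symbols and for $s\ge 10n^2$ (\S\ref{sec:nfa}); and
\item we bound the exponent for unambiguous automata with changing prompts, and determine it when $k$ is a prime power (\S\ref{sec:ufa}).
\end{enumerate*}

\begin{table}[t]
\centering
\caption{Logarithm of the worst-case sample complexity for $n$ automata with $s$ states and $f\le n-2$ queries, where $k=\lceil n/(f+1)\rceil$. The alphabet, $n$ and $f$ are fixed. The number $k^\ast$ is defined in Theorem~\ref{thm:main}, and it equals $k$ when $k$ is a prime power.}
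\label{tab:bounds}
\medskip
\small
\begin{tabular}{llll}
\toprule
\textbf{Automata} & \textbf{Previous bound} & \textbf{No prompts} & \textbf{Changing prompts}\\
\midrule
Non-deterministic & $O(s^{n-f})$ & $\Theta(s^k)$ & $\Theta(s^{n-f})$\\
Deterministic or unambiguous & $O(s^{n-f})$ & $\Theta(s^k)$ & $\Omega(s^k)$ and $O(s^{k^\ast})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

Throughout, $\Sigma$ is a finite alphabet containing $0$ and $1$, logarithms are binary, and $[n]=\{1,\dots,n\}$. A \defn{non-deterministic finite automaton} (NFA) may have several initial states and has no $\varepsilon$-transitions. It is \defn{unambiguous} (a UFA) if no string has two accepting paths. It is \defn{deterministic} (a DFA) if it has one initial state and at most one transition for each state and symbol. Every DFA is a UFA. An NFA is \defn{partially-ordered} (a PONFA) if no two distinct states are reachable from each other.

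The following length bounds come from the product automaton, in which no accepting path can repeat a state if the intersection is finite.

\begin{lemma}[{\citealp[Theorem~4.1]{arenas}; \citealp[\S5]{bc}}]\label{lem:pump}
Suppose that $j\ge1$ NFAs with at most $s$ states each have a finite intersection. Then every string in it has length less than $s^j$. If they are PONFAs, every string in it has length at most $j(s-1)$.
\end{lemma}

There are fewer than $|\Sigma|^D$ strings of length less than $D$. Hence $j$ NFAs with at most $s$ states that share $|\Sigma|^{s^j}$ strings share infinitely many.

The \defn{left quotient} of $L\subseteq\Sigma^\ast$ by a string $p$ is $L^p=\{x: px\in L\}$.

\begin{lemma}\label{lem:quot}
If $L$ is recognized by an NFA, a UFA or a PONFA with $s$ states, then $L^p$ is recognized by an automaton of the same kind with $s$ states.
\end{lemma}
\begin{proof}
Take as initial states those reached by reading $p$. The transitions are unchanged, so a partial order is preserved. Two accepting paths for $x$ in the new automaton would extend to two accepting paths for $px$ in the old one.
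\end{proof}

\section{Uniform generation with prompts and feedback}\label{sec:model}

\paragraph{The setup.}
The learner knows a collection $\cC=\{L_1,\dots,L_n\}$ of distinct languages and a non-empty \defn{prompt domain} $\cP\subseteq\Sigma^\ast$. As in \citet{km} and \citet{bc}, we require $L_i^p$ to be infinite for all $i\in[n]$ and $p\in\cP$. The adversary picks a target $L\in\cC$, an enumeration $x_1,x_2,\dots$ of $L$, possibly with repetitions, and prompts $p_1,p_2,\dots\in\cP$. At step $t$, the learner receives $x_t$ and $p_t$. It may then ask whether strings of its choice belong to $L$, one after another, and it gets truthful answers. Finally, it outputs a string $y_t$. We write $S_t=\{x_1,\dots,x_t\}$. Learners are deterministic and computationally unrestricted.

\begin{definition}\label{def:gen}
The collection $\cC$ is \defn{$m$-generatable with $f$ queries} over $\cP$ if there is a learner that never asks more than $f$ queries in total and that, for all choices of the adversary, satisfies $p_ty_t\in L\setminus S_t$ at every step with $|S_t^{p_t}|\ge m$. The least such $m$ is the \defn{sample complexity}.
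\end{definition}

The case $\cP=\{\varepsilon\}$, which we call generation \defn{without prompts}, is the feedback model of \citet[\S8]{bc}. The case $f=0$ is their prompted model \citep[\S7]{bc}. We assume $0\le f\le n-2$ throughout, since $n-1$ queries identify the target.

\paragraph{The exponents.}
Our main theorem collects the explicit bounds of \S\S\ref{sec:plain}--\ref{sec:ufa}.

\begin{theorem}\label{thm:main}
Fix $\Sigma$, $n$ and $0\le f\le n-2$, and let
\[
k=\left\lceil \frac{n}{f+1}\right\rceil,\qquad k^\ast=\min_{q\text{ a prime power}}\max\{q,\;n-fq\}.
\]
Let $m(s)$ be the largest sample complexity with $f$ queries among collections of $n$ languages recognized by automata with at most $s$ states. As $s\to\infty$:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item without prompts, $\log m(s)=\Theta(s^k)$ for DFAs, for UFAs and for NFAs;
\item over arbitrary prompt domains, $\log m(s)=\Theta(s^{n-f})$ for NFAs;
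\item over arbitrary prompt domains, $\log m(s)=\Omega(s^k)$ and $\log m(s)=O(s^{k^\ast})$ for DFAs and for UFAs.
\end{enumerate}
Moreover, $k^\ast$ is at most the least prime power $q\ge k$. In particular, the bounds in (iii) match if $k$ is a prime power.
\end{theorem}

\begin{proof}
Part (i) is Theorem~\ref{thm:plain-upper} with Corollary~\ref{cor:plain-lower}. Part (ii) is Proposition~\ref{prop:simple} with Theorem~\ref{thm:nfa}. Part (iii) is Corollary~\ref{cor:plain-lower} with Theorem~\ref{thm:ufa}. If $q\ge k$, then $n-fq\le n-fk\le k\le q$, which gives the last claim.
\end{proof}

The least prime power $q\ge k$ is below $2k$. By the prime number theorem, it is $(1+o(1))k$ as $k\to\infty$.

\section{A recipe for deriving lower bounds}\label{sec:recipe}

All our lower bounds use collections with two properties. Every query splits the collection unevenly, and every sufficiently large subcollection is hard for some prompt. The adversary then answers with the majority, as in classical lower bounds for query learning \citep{angluin}.

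\begin{proposition}\label{prop:recipe}
Let $d,e,m\ge 1$ be integers with $fd+e\le n$. Suppose that
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item every string belongs to at most $d$ or to at least $n-d$ of the languages in $\cC$, and
\item for every $W\subseteq[n]$ of size $e$, there is a prompt $p_W\in\cP$ such that $K_W=\bigcap_{i\in W}L_i^{p_W}$ is finite, $|K_W|\ge m$, and $p_WK_W\subseteq L_j$ for all $j\in[n]$.
\end{enumerate}
Then $\cC$ is not $m$-generatable with $f$ queries over $\cP$.
\end{proposition}

\begin{proof}
Suppose a learner satisfies Definition~\ref{def:gen}. For each $W$ in turn, present all strings of $p_WK_W$, each with the prompt $p_W$. Answer ``no'' to a query that belongs to at most $d$ languages, and ``yes'' to any other. By (a), each answer is false for at most $d$ languages. At the end of this finite run, at least $n-fd\ge e$ languages agree with all the answers. Let $W$ index $e$ of them.

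All the examples lie in every language. So, for each $i\in W$, the run can be continued to a valid run with target $L_i$. Consider the step $t$ that ended the presentation of $p_WK_W$. We have $|S_t^{p_W}|\ge m$, so $p_Wy_t\in L_i\setminus S_t$ for all $i\in W$. This gives $y_t\in K_W$ and hence $p_Wy_t\in S_t$, a contradiction.
\end{proof}

\section{Sample complexity without prompts}\label{sec:plain}

Without prompts, the learner is finished as soon as it knows one infinite subset of the target. A query can therefore be useful even if one of its answers eliminates few languages, provided that this answer reveals such a subset.

\begin{theorem}\label{thm:plain-upper}
Let $k=\lceil n/(f+1)\rceil$. Without prompts, every collection of $n$ infinite languages recognized by NFAs with at most $s$ states is $|\Sigma|^{s^k}$-generatable with $f$ queries.
\end{theorem}

\begin{proofsketch}
After $|\Sigma|^{s^k}$ examples, any $k$ consistent languages have infinitely many common strings. Infinitely many of these belong to exactly the same languages, and the learner queries one of them. A positive answer puts them all in the target. A negative answer eliminates at least $k$ languages. The details are in App.~\ref{app:plain}.
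\end{proofsketch}

For a matching lower bound, any $k$ of the automata must be able to enforce, on their own, one and the same finite language with strings of length about $s^k$. By Lemma~\ref{lem:pump}, this is as long as $k$ automata allow.

\begin{theorem}\label{thm:sunflower}
Let $2\le k\le n$ and $s\ge 100n^5$. There are distinct infinite languages $L_1,\dots,L_n\subseteq\{0,1\}^+$, each recognized by a DFA with at most $s$ states, and a finite language $K$ such that
\[
\bigcap_{i\in W}L_i=K\quad\text{for every }W\subseteq[n]\text{ of size }k,\qquad\text{and}\qquad \log|K|\ge\Big(\frac{s}{100n^5}\Big)^k .
\]
\end{theorem}

\begin{proofsketch}
Take a field of size $Q\approx n$. A string of $K$ records a traversal of the complete $Q^k$-ary tree of depth $\ell$. It has an arbitrary bit at each leaf, and after each subtree it lists the index of that subtree among its siblings. Checking the indices exactly would take about $Q^{k\ell}$ states. Instead, we read an index as a polynomial of degree less than $k$. At each level, the $i$th automaton stores only the value of the expected index at the $i$th field element. This takes $Q^{\ell+O(1)}$ states, and a wrong index deceives at most $k-1$ automata. The full construction is in App.~\ref{app:plain}.
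\end{proofsketch}

\begin{corollary}\label{cor:plain-lower}
Let $f\le n-2$, $k=\lceil n/(f+1)\rceil$ and $s\ge100n^5$. Some collection of $n$ infinite binary languages, recognized by DFAs with at most $s$ states, requires more than $2^{(s/(100n^5))^k}$ examples with $f$ queries and without prompts.
\end{corollary}

\begin{proof}
We have $2\le k\le n$. In the collection of Theorem~\ref{thm:sunflower}, a string of $K$ belongs to all $n$ languages, and any other string belongs to at most $k-1$. Apply Proposition~\ref{prop:recipe} with $d=k-1$, $e=k$, $m=|K|$ and $p_W=\varepsilon$. This is allowed because $fd+e=(f+1)(k-1)+1\le n$.
\end{proof}

\section{Sample complexity of prompted generation for NFAs}\label{sec:nfa}

When the prompt can change, an infinite subset of the target may be useless for the next prompt. The strategy of Theorem~\ref{thm:plain-upper} then breaks down, while the strategy of \citet{bc} still applies.

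\begin{proposition}\label{prop:simple}
Over any prompt domain, a collection of $n$ languages recognized by NFAs with at most $s$ states is $|\Sigma|^{s^{n-f}}$-generatable with $f$ queries. For PONFAs, it is $|\Sigma|^{(n-f)(s-1)+1}$-generatable with $f$ queries.
\end{proposition}

\begin{proof}
At the first step, query strings on which two remaining languages differ until at most $n-f$ languages remain. At a step with prompt $p$, the quotients by $p$ of the consistent languages all contain $S_t^p$. If $|S_t^p|$ is at least the stated bound, their intersection is infinite by Lemmas~\ref{lem:pump} and~\ref{lem:quot}. Output an element of it outside $S_t^p$.
\end{proof}

The exponent $n-f$ in this bound cannot be lowered.

\begin{theorem}\label{thm:nfa}
Let $f\le n-2$ and $s\ge400n^6$. Some collection of $n$ binary languages, recognized by NFAs with at most $s$ states, requires more than $2^{(s/(400n^6))^{n-f}}$ examples with $f$ queries over the prompt domain $\{0,1\}^n$.
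\end{theorem}

\begin{proofsketch}
Start with $e=n-f$ DFAs that have a large finite intersection. Enlarge the $r$th language so that it omits a string only if the $r$th DFA is the \emph{first} one to reject it. The intersection is unchanged, and no string is omitted twice. An NFA for the enlarged language guesses whether the $r$th DFA accepts or some earlier one rejects, so the numbers of states add. The prompt names $e$ of the $n$ languages and assigns these $e$ roles to them. Then Proposition~\ref{prop:recipe} applies with $d=1$. The full proof is in App.~\ref{app:nfa}.
\end{proofsketch}

The same method works for partially-ordered automata. Here the logarithms of the upper and lower bounds differ by an absolute constant factor, uniformly in $n$ and $f$. The proof is also in App.~\ref{app:nfa}.

\begin{theorem}\label{thm:po}
Let $f\le n-2$ and $s\ge10n^2$. Some collection of $n$ languages over three symbols, recognized by PONFAs with at most $s$ states, requires more than $2^{(n-f)s/8}$ examples with $f$ queries over the prompt domain $\{0,1\}^n$.
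\end{theorem}

\section{Sample complexity of prompted generation for unambiguous automata}\label{sec:ufa}

The NFAs of Theorem~\ref{thm:nfa} are ambiguous, since several earlier DFAs may reject the same string. We now show that, for unambiguous automata, a long string in a finite intersection forces the existence of a query that eliminates many languages \emph{whichever way it is answered}. This progress is kept when the prompt changes.

\begin{lemma}\label{lem:split}
Let $q$ be a prime power, and let $\kappa$ be an integer and $V$ an index set with $q\le\kappa<|V|\le n$. Let $(M_i)_{i\in V}$ be languages recognized by UFAs with at most $s$ states. Suppose that $\bigcap_{i\in V}M_i$ is finite and contains a string of length at least $n^{q-1}s^\kappa$. Then there is a string $z$ for which $c=|\{i\in V: z\notin M_i\}|$ satisfies
\[
q\mid c\qquad\text{and}\qquad 0<c<|V|-\kappa+q .
\]
\end{lemma}

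\begin{proofsketch}
Cut a longest common string in all possible places, and combine each prefix with each suffix. For a UFA, the matrix recording which combinations are accepted has rank at most $s$ over every field. Modulo the prime dividing $q$, a polynomial of degree $\kappa$ tests whether $\kappa-q+1$ chosen automata accept and the number of rejecting automata is divisible by $q$. Applying it entrywise gives a matrix of small rank with ones on the diagonal. That matrix cannot be triangular, so some combination longer than the original string passes the test. The full proof is in App.~\ref{app:ufa}.
\end{proofsketch}

For instance, take $\kappa=q$ and $|V|=n=2q$. If $2q$ unambiguous automata have a finite intersection with a string of length at least $(2q)^{q-1}s^q$, then some string is accepted by \emph{exactly half} of them. Under these hypotheses, the halving query that \citet[\S8]{bc} consider does exist.

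\begin{theorem}\label{thm:ufa}
Let $q$ be a prime power and $\kappa=\max\{q,n-fq\}$. Over any prompt domain, a collection of $n$ languages recognized by UFAs with at most $s$ states is $|\Sigma|^{n^{q-1}s^\kappa}$-generatable with $f$ queries.
\end{theorem}

\begin{proofsketch}
The learner asks a query only when it is required to be correct and the consistent quotients have a finite intersection. It then uses Lemma~\ref{lem:split}. With $j$ queries left, at most $\kappa+jq$ languages are consistent. Once at most $\kappa$ remain, no further query is needed. See App.~\ref{app:ufa}.
\end{proofsketch}

\section{Discussion and conclusion}

Without prompts, $f$ queries divide the exponent $n$ by $f+1$. With changing prompts and non-deterministic automata, they only subtract $f$ from it. This loss appears only in combination. Without feedback, the exponent is $n$ for both DFAs and NFAs, with or without prompts. Without prompts, it is $\lceil n/(f+1)\rceil$ for both. Bounds obtained separately for two extensions of the model can therefore give a misleading picture of a learner that faces both.

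Our results are worst-case statements about deterministic learners, and they ignore running time. The lower bounds also need $s$ to be at least polynomial in $n$, so they do not address very large collections of small automata.

One gap remains in Theorem~\ref{thm:main}. For deterministic and unambiguous automata with prompts, we have not determined the exponent when $k^\ast>k$. The smallest such case is $n=12$ and $f=1$, where our bounds are $6$ and $7$. The exponent would be $6$ if the following question had a positive answer. Is there a constant $C$ such that, whenever twelve UFAs with $s$ states have a finite intersection with a string longer than $Cs^6$, some string is accepted by exactly six of them?

\appendix

\section{Related work}

\paragraph{Generation with feedback.}
Membership queries were added to generation by \citet{cp}, and \citet{bai} studied a finite total budget. \citet{hanneke} characterize generation with mistake feedback and set-based generation with queries. \citet{mansouri} characterize stable and certifiable generation with queries. These results concern which collections can be generated. The closest work to ours is that of \citet{bc}, who bound the number of examples in terms of the budget and the size of the automata. Proposition~\ref{prop:simple} is a direct combination of two of their arguments. In their locally threshold testable example, every two languages have the same finite intersection, which is the intersection pattern of Theorem~\ref{thm:sunflower} for $k=2$.

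\paragraph{Generation from automata.}
The exponent $n$ for $f=0$ is due to \citet{arenas}, whose lower bound is stated for $n$ a power of two and has a better dependence on $n$ than ours. \citet{flammarion} study generation from DFAs when the memory of the learner is limited.

\paragraph{Techniques.}
Several small automata jointly check a long computation in \citet{kozen}. In Theorem~\ref{thm:sunflower}, we make such a check redundant with the codes of \citet{rs}. Using non-determinism to guess a violated condition, as in \S\ref{sec:nfa}, goes back to \citet{ms}. Lemma~\ref{lem:split} combines the rank bound for unambiguous automata \citep{schmidt} with the binomial polynomial that \citet{fw} use for prime-power moduli.

\section{Generation without prompts}\label{app:plain}

\subsection{Upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:plain-upper}]
The learner waits until it has seen $|\Sigma|^{s^k}$ distinct examples. Let $V$ index the languages that contain all of them. By Lemma~\ref{lem:pump}, $\bigcap_{i\in A}L_i$ is infinite for every non-empty $A\subseteq V$ with $|A|\le k$. Within the same step, the learner repeats the following procedure, which keeps the index of the target in $V$.

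If $|V|\le k$, it stops with the set $X=\bigcap_{i\in V}L_i$. Otherwise, it picks $A\subseteq V$ of size $k$. The set $\{i\in V:x\in L_i\}$ takes finitely many values as $x$ ranges over the infinite language $\bigcap_{i\in A}L_i$. So some value $T\supseteq A$ is taken infinitely often, and the learner queries a string with this value. If the answer is positive, the index of the target is in $T$, and the learner stops with $X=\bigcap_{i\in T}L_i$. If it is negative, the learner replaces $V$ by $V\setminus T$.

Each negative answer removes at least $k$ indices, and $n-fk\le k$. Hence the procedure stops after at most $f$ queries. In both cases, $X$ is an infinite subset of the target. From this step on, the learner outputs an element of $X\setminus S_t$.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:sunflower}]
Let $Q=2^b$ satisfy $n\le Q<2n$, choose distinct $\alpha_1,\dots,\alpha_n\in\FF_Q$, and put $N=Q^k$.

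\medskip\noindent\textit{Labels:}
For $d\in\{0,\dots,N-1\}$, let $\lab d$ be the binary expansion of $d$ with $bk$ bits, least significant bit first. Cut it into $k$ blocks of $b$ bits. Through a fixed basis of $\FF_Q$ over $\FF_2$, these blocks define $c_0(d),\dots,c_{k-1}(d)\in\FF_Q$. Set
\[
h_i(d)=\sum_{j=0}^{k-1}c_j(d)\,\alpha_i^{\,j}.
\]
Distinct polynomials of degree less than $k$ agree in fewer than $k$ points, so
\begin{equation}\label{eq:mds}
h_i(d)=h_i(d')\text{ for }k\text{ values of }i\quad\Longrightarrow\quad d=d'.
\end{equation}
Also, $h_i(d)$ is an $\FF_2$-linear function of the bits of $\lab d$. It can therefore be computed as a running sum in $\FF_Q$ while these bits are read.

\medskip\noindent\textit{Languages:}
Let $R_0=R_{i,0}=K_0=\{0,1\}$. For $j\ge1$, let $R_j$ consist of the strings
\begin{equation}\label{eq:parse}
z_0\lab{d_0}\,z_1\lab{d_1}\cdots z_r\lab{d_r}
\end{equation}
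in which $r\ge0$, every $z_t$ is in $R_{j-1}$, $d_r=N-1$, and $d_t\ne N-1$ for $t<r$. By induction, $R_j$ is prefix-free and the decomposition \eqref{eq:parse} is unique. Indeed, reading from the left, each $z_t$ is determined because $R_{j-1}$ is prefix-free, each label has a fixed length, and the string ends at the first label equal to $N-1$.

Let $R_{i,j}\subseteq R_j$ consist of the strings \eqref{eq:parse} in which every $z_t$ is in $R_{i,j-1}$ and
\begin{equation}\label{eq:check}
h_i(d_0)=h_i(0),\qquad h_i(d_{t+1})=h_i(d_t+1)\quad\text{for }0\le t<r.
\end{equation}
Here $d_t+1$ is a sum of integers. Finally, let
\[
K_j=K_{j-1}\lab0\,K_{j-1}\lab1\cdots K_{j-1}\lab{N-1}.
\]
All strings of $K_{j-1}$ have the same length, so $|K_j|=|K_{j-1}|^N$ and $\log|K_j|=N^j=Q^{kj}$.

\medskip\noindent\textit{Intersections:}
We claim that $\bigcap_{i\in W}R_{i,j}=K_j$ whenever $|W|=k$. This is clear for $j=0$. For $j\ge1$, the inclusion $K_j\subseteq R_{i,j}$ follows from the definitions and the induction hypothesis. Conversely, let a string belong to $R_{i,j}$ for all $i\in W$. Its decomposition \eqref{eq:parse} does not depend on $i$. By \eqref{eq:mds} and \eqref{eq:check}, we get $d_0=0$ and $d_{t+1}=d_t+1$. Thus $d_t=t$ and $r=N-1$. Each $z_t$ lies in $K_{j-1}$ by induction, so the string lies in $K_j$.

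\medskip\noindent\textit{Automata:}
We build a DFA for $R_{i,j}$ that has a single final state, with no outgoing transitions, and $\sigma_j$ other states. We can take $\sigma_0=1$.

For $j\ge1$ and each $c\in\FF_Q$, take a copy of the DFA for $R_{i,j-1}$ and replace its final state by the initial state of a \emph{checker}. The element $c$ is the value that $h_i$ should take on the next label. The checker reads a label $\lab d$. It stores the position in the label, the carry in the addition $d+1$, and the running sums for $h_i(d)$ and $h_i(d+1)$. This takes at most $bk\cdot2\cdot Q^2\le Q^4$ states, since $2b\le Q$ and $k\le Q$.

On the last bit of the label, the checker has no transition if $h_i(d)\ne c$. Otherwise, it moves to a new final state if the addition overflows, that is, if $d=N-1$. If there is no overflow, it moves to the initial state of the copy indexed by $h_i(d+1)$. The whole DFA starts in the copy indexed by $h_i(0)$. It recognizes $R_{i,j}$, and $\sigma_j\le Q(\sigma_{j-1}+Q^4)$. Hence
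\[
\sigma_j\le Q^j+Q^4(Q+Q^2+\dots+Q^j)\le Q^j+2Q^{j+4}.
\]

\medskip\noindent\textit{The collection:}
Let $\ell\ge0$ be the largest integer with $3Q^{\ell+4}\le s$. It exists because $3Q^4<48n^4\le s$. Define
\[
L_i=0R_{i,\ell}\;\cup\;1^i00^\ast,\qquad K=0K_\ell .
\]
The sets $1^i00^\ast$ are infinite and pairwise disjoint, and their strings begin with $1$. So the $L_i$ are infinite and distinct, and since $k\ge2$, any $k$ of them intersect in $K$. A DFA for $L_i$ needs at most $\sigma_\ell+n+3\le3Q^{\ell+4}\le s$ states. By the choice of $\ell$, we have $Q^\ell>s/(3Q^5)>s/(96n^5)$, and therefore $\log|K|=Q^{k\ell}\ge(s/(100n^5))^k$.
\end{proof}

\section{Prompted generation for NFAs}\label{app:nfa}

\subsection{Assigning roles with a prompt}

\begin{lemma}\label{lem:roles}
Let $e=n-f$ and $\{0,1\}\subseteq\Delta\subseteq\Sigma$. Let $D_1,\dots,D_e\subseteq\Delta^\ast$ be pairwise disjoint, with $D_1\neq\emptyset$. Suppose that each $M_r=\Delta^\ast\setminus D_r$ is infinite and that $K=\bigcap_{r=1}^eM_r$ is finite and non-empty. Suppose also that one NFA with $\sigma$ states recognizes each $M_r$ for a suitable choice of initial states.

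Then there is a collection of $n$ languages over $\Delta$, recognized by NFAs with at most $\sigma+n^2+1$ states, that is not $|K|$-generatable with $f$ queries over $\cP=\{0,1\}^n$. If the given NFA is partially-ordered, so are these NFAs.
\end{lemma}

\begin{proof}
Put $M_r=\Delta^\ast$ for $r=0$ and for $r>e$. For a prompt $p=b_1\cdots b_n$, define the \emph{role} of $i$ as $\rho_i(p)=b_i\cdot(b_1+\dots+b_i)$. For each $p$, the non-zero roles are distinct. Let
\[
L_i=\bigcup_{p\in\{0,1\}^n}p\,M_{\rho_i(p)} .
\]
Each quotient $L_i^p=M_{\rho_i(p)}$ is infinite. If $p$ has a single $1$, in position $i$, then $L_i^p=M_1\ne\Delta^\ast=L_j^p$ for all $j\ne i$. So the languages are distinct.

We check Proposition~\ref{prop:recipe} with $d=1$, noting that $fd+e=n$. A string $px$ with $p\in\cP$ and $x\in\Delta^\ast$ is missing from at most one language, because $x$ lies in at most one $D_r$ and at most one index has role $r$. Every other string belongs to no language. This proves (a). Given $W$ of size $e$, let $p_W$ be its indicator string. The members of $W$ have the roles $1,\dots,e$, and all other indices have role $0$. Hence $K_W=K$, and $p_WK$ is contained in every language. This proves (b).

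The NFA for $L_i$ first reads the prompt. After $t<n$ bits, it stores $t$ together with $b_1+\dots+b_t$ if $t<i$, or with $\rho_i(p)$ if $t\ge i$. This part is acyclic and has at most $n^2$ states. On the last bit of the prompt, it moves to the initial states for $M_{\rho_i(p)}$. These lie in the given NFA, except that $\Delta^\ast$ uses one additional state with self-loops.
\end{proof}

\subsection{Bound for regular languages}

\begin{proof}[Proof of Theorem~\ref{thm:nfa}]
Let $e=n-f\ge2$ and $s'=\lfloor s/(3n)\rfloor$, so that $s'\ge s/(4n)\ge100n^5$. Apply Theorem~\ref{thm:sunflower} with both $n$ and $k$ replaced by $e$. It gives infinite languages $B_1,\dots,B_e\subseteq\{0,1\}^+$, recognized by DFAs with at most $s'$ states, whose intersection $K$ is finite and satisfies
\[
\log|K|\ge\Big(\frac{s'}{100e^5}\Big)^e\ge\Big(\frac{s}{400n^6}\Big)^e .
\]
Let $\Delta=\{0,1\}$, and let $D_r$ be the set of $x\in\Delta^\ast$ for which $r$ is the least index with $x\notin B_r$. These sets partition $\Delta^\ast\setminus K$, and $\varepsilon\in D_1$. Their complements are
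\[
M_r=B_r\cup(\Delta^\ast\setminus B_1)\cup\dots\cup(\Delta^\ast\setminus B_{r-1}),
\]
which are infinite. Each $\Delta^\ast\setminus B_j$ has a DFA with at most $s'+1$ states. The disjoint union of the DFAs for all $B_j$ and their complements has $\sigma\le n(2s'+1)$ states, and it recognizes each $M_r$ from suitable initial states. Since $\sigma+n^2+1\le3ns'\le s$, Lemma~\ref{lem:roles} gives the collection.
\end{proof}

\subsection{Bound for partially-ordered languages}

\begin{proof}[Proof of Theorem~\ref{thm:po}]
Let $e=n-f\ge2$, $\ell=\lceil s/4\rceil$, $\Gamma=\{0,1\}$ and $\Delta=\Gamma\cup\{\#\}$. Let $F=(\Gamma^\ast\#)^{e-1}$, whose strings have the form $x_1\#\cdots x_{e-1}\#$ with $x_r\in\Gamma^\ast$. Put $D_e=\Delta^\ast\setminus F$. For $r<e$, let $D_r$ consist of the strings of $F$ in which $r$ is the largest index with $|x_r|>\ell$. These sets are non-empty and pairwise disjoint. The strings outside their union form $K=(\Gamma^{\le\ell}\#)^{e-1}$, and $\log|K|\ge\ell(e-1)\ge es/8$.

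The complements are $M_e=F$ and, for $r<e$,
\[
M_r=(\Delta^\ast\setminus F)\;\cup\;(\Gamma^\ast\#)^{r-1}G,\qquad\text{where}\quad G=\Gamma^{\le\ell}\#\Delta^\ast\;\cup\;\Gamma^\ast\#\Delta^\ast\Gamma^{\ell+1}\Delta^\ast .
\]
Indeed, a string of $F$ lies in $(\Gamma^\ast\#)^{r-1}G$ exactly when $|x_r|\le\ell$ or some later block is longer than $\ell$. All the $M_r$ are infinite.

The languages $F$ and $\Delta^\ast\setminus F$ have PONFAs with $e$ and $e+1$ states, respectively. The language $G$ has one with $(\ell+2)+(\ell+3)$ states. In front of the automaton for $G$, place a chain of $e-2$ states, each with self-loops on $\Gamma$ and a move forward on $\#$. Starting $r-1$ states before $G$ gives $(\Gamma^\ast\#)^{r-1}G$. Altogether, one PONFA with $\sigma\le3e+2\ell+4$ states recognizes each $M_r$ from suitable initial states. Since $n\ge2$ and $s\ge10n^2$,
\[
\sigma+n^2+1\le \frac s2+n^2+3n+7\le\frac s2+5n^2\le s .
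\]
Lemma~\ref{lem:roles} gives the collection.
\end{proof}

\section{Prompted generation for unambiguous automata}\label{app:ufa}

\subsection{Finding a balanced query}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $q$ be a power of the prime $\pi$. Write $X=\bigcap_{i\in V}M_i$, and let $w$ be a longest string of $X$. Its length $T$ is at least $n^{q-1}s^\kappa$. For $0\le t\le T$, write $w=u_tv_t$ with $|u_t|=t$. If $t>t'$, then $u_tv_{t'}$ is longer than $w$, so
\begin{equation}\label{eq:long}
u_tv_{t'}\notin X\qquad\text{for all }t>t'.
\end{equation}

\noindent\textit{Ranks:}
For $i\in V$, let $H_i$ be the $(T+1)\times(T+1)$ matrix over $\FF_\pi$ with $H_i[t,t']=1$ if $u_tv_{t'}\in M_i$, and $H_i[t,t']=0$ otherwise. For a state $g$ of the UFA for $M_i$, let $a_g(t)$ count the paths on $u_t$ from an initial state to $g$. Let $b_g(t')$ count the paths on $v_{t'}$ from $g$ to a final state. Then $\sum_g a_g(t)b_g(t')$ counts the accepting paths on $u_tv_{t'}$. By unambiguity, this integer is $1$ if $u_tv_{t'}\in M_i$ and $0$ otherwise. Reducing modulo $\pi$ shows that $H_i$ is a sum of $s$ matrices of rank at most one. By distributivity, an entrywise product of $j$ of the matrices $H_i$ has rank at most $s^j$.

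\medskip\noindent\textit{The polynomial:}
Choose $A\subseteq V$ with $|A|=\kappa-q+1\ge1$, and let $U=V\setminus A$. Define, over $\FF_\pi$,
\[
P(\xi)=\prod_{i\in A}\xi_i\;\cdot\sum_{\substack{J\subseteq U\\ |J|\le q-1}}\;\prod_{i\in J}(\xi_i-1).
\]
Its monomials have the form $\prod_{i\in A\cup J}\xi_i$ with $J\subseteq U$ and $|J|\le q-1$. There are at most $(|U|+1)^{q-1}\le n^{q-1}$ of them, and each has degree at most $\kappa$.

Let $\xi\in\{0,1\}^V$ have exactly $c$ zeros. If $c=0$, then $P(\xi)=1$. If one of the zeros is in $A$, then $P(\xi)=0$. Otherwise, $1\le c\le|U|$ and
\[
P(\xi)=\sum_{j=0}^{q-1}(-1)^j\binom cj=(-1)^{q-1}\binom{c-1}{q-1}.
\]
By Lucas's theorem, a binomial coefficient $\binom xy$ is non-zero modulo $\pi$ exactly when each base-$\pi$ digit of $x$ is at least the corresponding digit of $y$. The lowest $\log_\pi q$ digits of $q-1$ all equal $\pi-1$, and its other digits are zero. So in this last case $P(\xi)\ne0$ exactly when $c-1\equiv q-1\pmod q$, that is, when $q\mid c$.

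\medskip\noindent\textit{The string:}
Let $H[t,t']=P\big((H_i[t,t'])_{i\in V}\big)$. Expanding $P$ into monomials gives
\[
\operatorname{rank}H\le n^{q-1}s^\kappa<T+1 .
\]
The diagonal entries of $H$ equal $1$, since $u_tv_t=w\in X$. If all entries with $t>t'$ vanished, $H$ would be triangular and of full rank. Hence $H[t,t']\ne0$ for some $t>t'$. Let $z=u_tv_{t'}$, and let $c$ count the $i\in V$ with $z\notin M_i$. By \eqref{eq:long}, $c>0$. The values of $P$ computed above then give $q\mid c$ and $c\le|U|=|V|-\kappa+q-1$.
\end{proof}

\subsection{The learner}

\begin{proof}[Proof of Theorem~\ref{thm:ufa}]
Let $D=n^{q-1}s^\kappa$ and $m=|\Sigma|^D$. The learner keeps the set $V$ of indices whose languages agree with all examples and answers so far. This set always contains the index of the target. We maintain the invariant
\begin{equation}\label{eq:inv}
|V|\le\kappa+jq,\qquad\text{where $j\ge0$ is the number of unused queries.}
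\end{equation}
It holds initially because $\kappa\ge n-fq$, and new examples can only shrink $V$.

Consider a step $t$ with prompt $p$. If $|S_t^p|<m$, the learner asks nothing and outputs an arbitrary string. Otherwise, let $X=\bigcap_{i\in V}L_i^p$. If $X$ is infinite, the learner outputs some $y\in X\setminus S_t^p$. Then $py$ is an unseen string of the target.

Suppose that $X$ is finite. It contains $S_t^p$, so it contains a string of length at least $D\ge s^\kappa$. By Lemma~\ref{lem:quot}, the quotients $L_i^p$ are recognized by UFAs with at most $s$ states. Lemma~\ref{lem:pump} now implies $|V|>\kappa$, so $j\ge1$ by \eqref{eq:inv}. Apply Lemma~\ref{lem:split} to $M_i=L_i^p$, $i\in V$, to obtain $z$ and $c$. The number $c$ is a positive multiple of $q$, and
\[
c<|V|-\kappa+q\le(j+1)q .
\]
Therefore $q\le c\le jq$. The learner queries $pz$. A positive answer leaves $|V|-c\le\kappa+(j-1)q$ indices. A negative answer leaves $c\le jq\le\kappa+(j-1)q$ indices, because $q\le\kappa$. In both cases, \eqref{eq:inv} holds with $j-1$ in place of $j$.

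The learner recomputes $X$ and repeats this within the same step for as long as $X$ is finite. Each repetition lowers $j$, and we showed that $X$ can be finite only if $j\ge1$. So the learner reaches an infinite $X$, and produces a correct output, without exceeding its budget.
\end{proof}

\end{document}
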